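# Asymptotically Exact Methods for Expert Advice under Quadratic Variation Budgets

Claude

*Autonomous unpublished manuscript*

Chung approximated the value of the expert advice game by allowing the experts' scores to depend on one another arbitrarily. We show that this approximation becomes exact when each expert has a budget for the sum of its squared payoffs and the individual payoffs are small. This determines the limiting minimax regret, including its constant, for every fixed number of experts, for every class of 0/1 decision vectors, and for regret bounds that depend on the variation actually used. The same method solves a portfolio game in the small-step limit. It also gives the exact least error probability, for any number of messages, on the white Gaussian noise channel with noiseless feedback and a peak energy constraint. We do not determine the constant of the classical game with $T$ rounds and $N\ge3$ experts. We prove that, as $T\to\infty$, its value lies between Chung's bounds for $5N/6$ and $N$ experts, and is at least 94% of the latter.

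## 1 The Setup

Let $\mathcal A\subseteq\{0,1\}^N$ be a nonempty set of decisions on which no coordinate is constant, and let $\mathcal P$ be its convex hull. Coordinate $i$ has a *budget* $v_i\in(0,\infty)$ and a continuous *allowance* $b_i:[0,v_i]\to\mathbb R$. There is also a *step size* $\delta>0$.

In round $t$ we choose a distribution on $\mathcal A$, with mean $d_t\in\mathcal P$. An opponent then chooses $y_t\in[-\delta,\delta]^N$, and we receive $d_t\cdot y_t$. Write

$$X_{i,T}=\sum_{t\le T}y_{i,t},\qquad Q_{i,T}=\sum_{t\le T}y_{i,t}^2 .$$

The opponent must keep $Q_{i,T}\le v_i$, and may end the game after any number $T$ of rounds. Our *net loss* is

$$\nu=\max_{a\in\mathcal A}\sum_i a_i\big(X_{i,T}-b_i(Q_{i,T})\big)-\sum_{t\le T}d_t\cdot y_t .$$

When $b_i=0$ this is the usual regret. The value $V^*_\delta$ is the infimum, over our strategies, of the worst case net loss.

We determine the limit of $V^*_\delta$ as $\delta\to0$ with everything else fixed. For $b_i=0$, rescaling shows that this is the regime of bounded payoffs and large budgets. It corresponds to $T\to\infty$ in a game of fixed length.

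Throughout, $f$ and $F$ are the standard normal density and cdf, and $B$ is a standard Brownian motion. We put

$$I(\alpha)=f(F^{-1}(\alpha)),\qquad \gamma(n)=nI(1/n)\quad\text{for real } n>1 .$$

The function $I$ is strictly concave on $[0,1]$, is symmetric about $1/2$, and vanishes at both ends. In particular it is subadditive.

## 2 Applications

The first three problems below are instances of the game. The last two are solved by the same method.

1. **$N$ experts.** Let $\mathcal A$ consist of the unit vectors, with $v_i=v$ and $b_i=0$. The limiting value is $\gamma(N)\sqrt v$ for every $N\ge2$.

2. **Combinatorial decisions.** For any $\mathcal A$, with $b_i=0$, the limiting value is
$$\max_{p\in\mathcal P}\sum_i\sqrt{v_i}\,I(p_i).$$
With unit budgets this is $NI(L/N)$ for subsets of size $L$. It is $n^2I(1/n)$ for $n\times n$ permutation matrices, and $\binom n2I(2/n)$ for spanning trees on $n$ vertices.

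3. **Adaptive regret bounds.** With $N$ experts, we may ask that our regret to each expert $i$ stay below $b_i(Q_{i,t})+o(1)$ at all times, as $\delta\to0$. Theorem 1 gives a necessary and sufficient condition on $b_1,\dots,b_N$.

4. **Portfolio choice.** Suppose that the squared daily log returns of each of $N$ experts sum to at most $v$. As daily price moves become small, the minimax regret in log wealth tends to
$$\ln N+\ln F\big(\sqrt v+F^{-1}(1/N)\big).$$

5. **Signaling with feedback.** One of $N$ equally likely messages is sent through unit white Gaussian noise, with noiseless feedback and energy never exceeding $E$. The least error probability is exactly
$$F\big(F^{-1}(1-1/N)-\sqrt E\big).$$

## 3 Foundations

For games of fixed length, the minimax regret is known to leading order as $N\to\infty$ [7], and there are bounds for each $N$ [14]. Its exact constant has been found one case at a time, for two experts [11], three [1], four [4] and five [6]. A different game, with a budget on the loss of the best expert, is solved for all $N$ in [3]. Regret bounds in terms of $Q_{i,T}$ appear in [8, 9], and for portfolios in [12]. For a single risky asset, a variance budget is known to lead to Brownian values [2, 18].

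Our starting point is Chung's *upper $\alpha$ expectation* [10], which can be written

$$\mathrm U[\alpha;Z]=\inf_x\big\{\mathrm E(x+Z)^+-\alpha x\big\}.$$

For a continuous random variable $Z$, it is the largest value of $\mathrm E[Z;D]$ over events $D$ of probability $\alpha$. Hence

$$\mathrm E\max_{a\in\mathcal A}a\cdot Z\le\max_{p\in\mathcal P}\sum_i\mathrm U[p_i;Z_i].$$

Some joint law with the given marginals attains this bound, as Lai and Robbins [15] and Meilijson and Nádas [16] showed. Chung proved that, for $N$ experts, the right side yields an *overvalue function*: an upper estimate of the value that a strategy can enforce. This is the source of the constant $\gamma(N)$ in his Theorem 5.

One would expect this estimate to be too large. The opponent cannot simply select a joint law, because it must reveal the scores gradually without making any of them predictable. We show that under budgets this restriction costs nothing.

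**Definition:** For each coordinate let

$$C_i(x)=\sup_{\tau\le v_i}\mathrm E\big(x+B_\tau-b_i(\tau)\big)^+,\qquad U_i(\alpha)=\inf_x\{C_i(x)-\alpha x\},$$

where $\tau$ ranges over stopping times.

The function $C_i$ is convex, and $C_i(x)-x^+$ is bounded. Thus $U_i$ is finite, concave and continuous on $[0,1]$. If $b_i=0$, then $\tau=v_i$ is optimal and $U_i(\alpha)=\mathrm U[\alpha;B_{v_i}]=\sqrt{v_i}\,I(\alpha)$.

Put $h(k)=\max_{a\in\mathcal A}a\cdot k$. By the minimax theorem,

$$V:=\max_{p\in\mathcal P}\sum_iU_i(p_i)=\min_{k\in\mathbb R^N}\Big\{h(k)+\sum_iC_i(-k_i)\Big\}.\tag{1}$$

To see that the minimum is attained, let $p^\circ\in(0,1)^N$ be the barycenter of $\mathcal A$. Up to an additive constant, the expression in braces is at least $p^\circ\cdot k+\sum_i(-k_i)^+$, which is coercive.

**Theorem 1 (Exact Value Theorem)** *In the game of section 1, $V^*_\delta\ge V$ for every $\delta>0$, and $V^*_\delta\to V$ as $\delta\to0$.*

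For $N$ experts the coordinates of $k$ may be taken equal. The condition in application 3 is therefore that $k+\sum_iC_i(-k)\le0$ for some real $k$. The game in $N$ dimensions reduces to $N$ separate stopping problems on the line.

Section 4 proves the lower bound and section 5 the upper bound.

## 4 Finding an Optimal Opponent

Let $W$ be a Brownian motion on $[0,1]$, with augmented filtration $(\mathcal F_t)$. We will show that every event determined by $W$ can be made into the event that a martingale crosses a prescribed threshold.

**Definition:** A *threshold rule* consists of times $0=t_0<t_1<\dots<t_n$ and levels $\beta_1,\dots,\beta_n\in(-\infty,\infty]$, with $\beta_n$ finite. The rule *succeeds* if $B_{t_j}\ge\beta_j$ for some $j\ge1$. Its stopping time $\tau$ is the first such $t_j$, or $t_n$ if there is none.

**Theorem 2** *Suppose that a threshold rule succeeds with probability $\alpha$, and let $D\in\mathcal F_1$ be any event of probability $\alpha$. There is a predictable process $u$ such that*

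$$\Big(1_D,\ \int_0^1u\,dW,\ \int_0^1u^2dt\Big)\quad\text{has the law of}\quad\big(1_{\rm success},\ B_\tau,\ \tau\big).$$

The proof changes time in the martingale $\mathrm P(D\mid\mathcal F_t)$. Eldan [13] uses a related time change to compare a set with a half-space. The role of $I$ for a single bounded martingale goes back to Mertens and Zamir [17].

**Proof:** Let $\pi_t=\mathrm P(D\mid\mathcal F_t)$, and write $d\pi=H\,dW$. Define $\Theta_n(x)=1\{x\ge\beta_n\}$ and, for $1\le j<n$,

$$\Theta_j(x)=\begin{cases}1&x\ge\beta_j,\\ \mathrm E\,\Theta_{j+1}(x+B_{t_{j+1}-t_j})&x<\beta_j.\end{cases}$$

Each $\Theta_j$ is nondecreasing, with limits 0 and 1. For $t_{j-1}\le q<t_j$ put

$$g(q,x)=\mathrm E\,\Theta_j(x+B_{t_j-q}).$$

On this strip $g$ is smooth, $g_x>0$, and $g_q+\frac12g_{xx}=0$. Hence $g(q,\cdot)$ has a smooth inverse $\xi(q,\cdot):(0,1)\to\mathbb R$.

We construct $X=\int u\,dW$ and $Q=\int u^2dt$ in stages. Stage $j$ begins at a stopping time $\rho$ with $Q_\rho=t_{j-1}$ and $\pi_\rho=g(t_{j-1},X_\rho)$. For $j=1$ we take $\rho=0$, since $\pi_0=\alpha=g(0,0)$.

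Starting from $\rho$, solve the pathwise ordinary differential equation

$$dQ=\xi_\pi(Q,\pi)^2H^2\,dt,$$

and put $X=\xi(Q,\pi)$. The coefficient is locally Lipschitz in $Q$. There is thus a unique adapted solution until the time $\zeta$ at which $(Q,\pi)$ leaves every compact subset of $[t_{j-1},t_j)\times(0,1)$. Since $\pi_1\in\{0,1\}$, we have $\zeta\le1$.

The derivatives of the inverse are $\xi_\pi=1/g_x$, $\xi_q=-g_q/g_x$ and $\xi_{\pi\pi}=-g_{xx}/g_x^3$. Itô's formula gives

$$dX=\xi_\pi H\,dW-\frac{g_q+\frac12g_{xx}}{g_x^3}H^2\,dt=u\,dW,\qquad u=\xi_\pi H .$$

The quadratic variation of $X$ is $Q$, which is bounded. So $X$ has a finite limit at $\zeta$. If $Q_\zeta<t_j$, then $\pi=g(Q,X)$ converges to a point of $(0,1)$, contrary to the definition of $\zeta$. Therefore $Q_\zeta=t_j$.

For real $\lambda$, the process $\exp(\mathrm i\lambda X+\lambda^2Q/2)$ is a bounded martingale during the stage. It follows that, given $\mathcal F_\rho$, the increment $X_\zeta-X_\rho$ is normal with mean 0 and variance $t_j-t_{j-1}$. In particular $X_\zeta$ is almost surely a continuity point of $\Theta_j$, and so $\pi_\zeta=\Theta_j(X_\zeta)$.

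If $X_\zeta\ge\beta_j$ or $j=n$, then $\pi_\zeta$ is the indicator of success. Being 0 or 1, it equals $1_D$ almost surely, and we put $u=0$ from then on. Otherwise $\pi_\zeta=g(t_j,X_\zeta)$, and stage $j+1$ begins. ∎

We can apply this theorem to $N$ events at once, with the same $W$. Two lemmas turn the result into an opponent.

**Lemma 1** *Fix $i$, $\alpha\in(0,1)$ and $\eta>0$. Some threshold rule with $t_n=v_i$ succeeds with probability $\alpha$ and satisfies*

$$\mathrm E[B_\tau-b_i(\tau);\ \text{success}]\ge U_i(\alpha)-\eta .$$

**Proof:** Drop the index $i$ and let $t_j=jv/n$. Define

$$c_n(x)=(x-b(t_n))^+,\qquad \bar c_j(x)=\mathrm E\,c_{j+1}(x+B_{v/n}),\qquad c_j(x)=\max\{x-b(t_j),\bar c_j(x)\}.$$

Then $\bar c_0$ is the value of the stopping problem with $\tau$ restricted to $\{t_1,\dots,t_n\}$. Rounding a stopping time up to this grid changes its expected payoff by at most $\sqrt{v/n}+\omega(v/n)$, where $\omega$ is the modulus of continuity of $b$. So $\bar c_0\ge C-\eta$ for large $n$.

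Each $c_j$ is convex, with limiting slopes 0 and 1. Hence $\bar c_j'$ is continuous and has range $(0,1)$. It follows that $x-b(t_j)-\bar c_j(x)$ increases strictly from $-\infty$. Stopping at $t_j$ is therefore optimal on a set $[\ell_j,\infty)$ with $\ell_j\in(-\infty,\infty]$. Put $\ell_n=b(t_n)$.

The derivatives $c_j'$ obey the recursion for $\Theta_j$, with levels $\ell_j$. So $\bar c_0'(x)$ is the success probability of the rule $\beta_j=\ell_j-x$. Choose $x$ with $\bar c_0'(x)=\alpha$. The expectation in the lemma is then $\bar c_0(x)-\alpha x\ge U(\alpha)-\eta$. ∎

**Definition:** A *coin-tossing opponent* plays $y_t=\varepsilon_te_t$ for a fixed number of rounds. The $\varepsilon_t$ are independent fair signs, and $e_t\in\mathbb R^N$ is determined by the earlier signs.

**Lemma 2** *Let $u_1,\dots,u_N$ be predictable, with $\int_0^1u_i^2dt\le v_i$. There is a sequence of coin-tossing opponents that obey the budgets, whose step sizes tend to 0, and for which $(X_{i,T},Q_{i,T})_i$ converges in law to $(\int u_i\,dW,\int u_i^2dt)_i$.*

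**Proof:** Approximate $u$ in $L^2(dt\times\mathrm P)$ by a process $\tilde u$ that is constant on the intervals of a dyadic grid. Its value on each interval can be taken to be a bounded continuous function of the values of $W$ at the grid points up to the start of that interval. Both integrals are then approximated in $L^1$.

Replace $W$ by a random walk with $T$ steps $\varepsilon_t/\sqrt T$, and put $e_t=\tilde u/\sqrt T$. Let $T\to\infty$ through powers of 2. By the central limit theorem, $(X_T,Q_T)$ converges in law to the integrals of $\tilde u$. As $Q_T$ is bounded, $\mathrm E(Q_{i,T}-v_i)^+$ tends to $\mathrm E(\int\tilde u_i^2dt-v_i)^+$, which can be made arbitrarily small.

Finally, set $e_{i,t}=0$ from the first round in which budget $i$ would be exceeded. This removes at most $(Q_{i,T}-v_i)^++\max_te_{i,t}^2$ from $Q_{i,T}$. The mean square change in $X_{i,T}$ equals the expected amount removed. A diagonal sequence completes the proof. ∎

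**Proof of the lower bound in Theorem 1:** Fix $p\in\mathcal P\cap(0,1)^N$. Choose a step function $a:\mathbb R\to\mathcal A$ with $\mathrm E\,a(W_1)=p$, and let $D_i=\{a_i(W_1)=1\}$. Apply Theorem 2 to each $D_i$, using the rule from Lemma 1. The resulting integrals satisfy

$$\mathrm E\max_{a\in\mathcal A}\sum_ia_i\big(X_i-b_i(Q_i)\big)\ge\sum_i\mathrm E\big[X_i-b_i(Q_i);D_i\big]\ge\sum_iU_i(p_i)-N\eta .$$

Now use the opponents of Lemma 2, whose steps are eventually smaller than $\delta$. Every strategy has expected payoff 0 against them. Since $\mathrm EX_{i,T}^2\le v_i$, the maximum is uniformly integrable, and our expected net loss converges to the left side above. Let $\eta\to0$, and use the density of $\mathcal P\cap(0,1)^N$ in $\mathcal P$. ∎

## 5 Performance Considerations

For the upper bound we follow Chung's method, after smoothing the stopping values.

**Lemma 3** *For each $i$ and $\eta>0$ there are a constant $K$ and a smooth function $c_i(q,x)$ on $[0,v_i]\times\mathbb R$, convex in $x$ and with $c_i-x^+$ bounded, such that*

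$$c_i(q,x)\ge(x-b_i(q))^+-\eta,\qquad c_i(0,x)\le C_i(x)+\eta,\tag{2}$$

*and, whenever $|y|\le1$ and $q+y^2\le v_i$,*

$$c_i(q+y^2,x+y)\le c_i(q,x)+y\,\partial_xc_i(q,x)+K|y|^3.\tag{3}$$

**Proof:** Drop the index, and extend $b$ to $\mathbb R$ by constants. For $-\epsilon\le q\le v+\epsilon$ put

$$c^0(q,x)=\sup_{\tau\le v+\epsilon-q}\mathrm E\big(x+B_\tau-b(q+\tau)\big)^+ .$$

This function is convex and 1-Lipschitz in $x$, and $c^0-x^+$ is bounded. Stopping at once gives $c^0\ge(x-b(q))^+$. Waiting for a time $s$ gives $c^0(q,x)\ge\mathrm E\,c^0(q+s,x+B_s)$. Truncating stopping times at $v$ gives $c^0(q,x)\le C(x)+\sqrt{2\epsilon}+\omega(3\epsilon)$ for $|q|\le\epsilon$.

Let $c$ be the convolution of $c^0$ with a smooth probability density supported in $(-\epsilon,\epsilon)^2$. Then (2) holds for small $\epsilon$. Convolution preserves the waiting inequality, so $c_q+\frac12c_{xx}\le0$. All derivatives of $c$ of positive order are bounded, and Taylor's theorem gives (3). ∎

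Define the overvalue function

$$\Psi(q,x)=\min_k\Big\{h(k)+\sum_ic_i(q_i,x_i-k_i)\Big\}.$$

**The algorithm:** In round $t$, find a minimizer $k$ at $(q,x)=(Q_{t-1},X_{t-1})$, and play $d_{i,t}=\partial_xc_i(q_i,x_i-k_i)$.

A minimizer exists for the same reason as in (1). Its optimality condition says that $d_t\in\partial h(k)\subseteq\mathcal P$, so the move is legal. When $b_i=0$ we can simply take $c_i(q,x)=\mathrm E(x+B_{v_i+\eta^2-q})^+$. For $N$ experts, each round then requires the root of one monotone scalar equation.

**Proof of the upper bound in Theorem 1:** Keep the same $k$ after the round and apply (3). For $\delta\le1$ this gives

$$\Psi(Q_t,X_t)\le\Psi(Q_{t-1},X_{t-1})+d_t\cdot y_t+K\delta\sum_iy_{i,t}^2 .$$

By (1) and (2), $\Psi(0,0)\le V+N\eta$. Also, for every $a\in\mathcal A$ and every $k$,

$$h(k)+\sum_ic_i(q_i,x_i-k_i)\ge a\cdot k+\sum_ia_i\big(x_i-k_i-b_i(q_i)\big)-N\eta .$$

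The terms in $k$ cancel on the right. Summing over the rounds therefore gives $\nu\le V+2N\eta+K\delta\sum_iv_i$. Let $\delta\to0$ and then $\eta\to0$. ∎

## 6 Example: Portfolio Choice

There are $m\ge2$ stocks, with daily price relatives in $[e^{-\delta},e^{\delta}]$. Each day $N\ge2$ experts announce portfolios, and then we choose ours. Let $r_{i,t}$ be the log return of expert $i$. The opponent controls the advice, the prices and the number of days, subject to $\sum_tr_{i,t}^2\le v_i$. The net loss is the log wealth of the best expert minus ours. This is Chung's fifth application, with volatility budgets in place of a fixed horizon.

**Theorem 3** *As $\delta\to0$, the value of this game tends to*

$$\ln\ \max_{p}\sum_iF\big(F^{-1}(p_i)+\sqrt{v_i}\big),$$

*where $p$ ranges over the probability simplex.*

Here and in section 7 we use the identity

$$\mathrm U\big[\alpha;e^{B_s-s/2}\big]=\mathrm E\big[e^{B_s-s/2};\,B_s\ge-\sqrt sF^{-1}(\alpha)\big]=F\big(F^{-1}(\alpha)+\sqrt s\big).\tag{4}$$

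This is concave in $\alpha$, so the uniform $p$ is optimal when the budgets are equal.

**Proof:** For the upper bound fix $\eta>0$. Let $L_i=e^{B_s-s/2}$ with $s=v_i+\eta-q_i$, and put

$$g_i(q_i,x_i)=\mathrm E(e^{x_i}L_i-k)^+,\qquad \Psi(q,x)=\min_{k>0}\Big\{k+\sum_ig_i(q_i,x_i)\Big\}.$$

Here $x_i$ is the log wealth of expert $i$, and $q_i$ is the part of its budget already used. Jensen's inequality gives $\Psi\ge\max_ie^{x_i}$.

At the minimizing $k$, the probabilities $\mathrm P(e^{x_i}L_i>k)$ sum to 1. Consequently $\Psi=\sum_i\partial_xg_i$. We invest the fraction $d_i=\partial_xg_i/\Psi$ of our wealth with expert $i$.

Each $g_i$ satisfies $g_q+\frac12g_{xx}=\frac12g_x$. Differentiating the Gaussian kernel shows that its derivatives are $O(e^x)$, uniformly in $k$ and $q$. Therefore

$$g_i(q+r^2,x+r)\le g_i(q,x)+(e^r-1)\,\partial_xg_i(q,x)+Ke^x|r|^3 .$$

In one day $\Psi$ is thus multiplied by at most $\sum_id_ie^{r_i}+K\sum_i|r_i|^3$. The first sum is the factor by which our wealth changes. So the net loss is at most $\ln\Psi(0,0)+O(\delta)$. By (4), $\Psi(0,0)=\sum_iF(F^{-1}(p_i)+\sqrt{v_i+\eta})$ for some probability vector $p$. Let $\delta\to0$ and then $\eta\to0$.

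For the lower bound, fix a positive probability vector $p$ and numbers $v_i'<v_i$. Take a partition $D_1,\dots,D_N$ with $\mathrm P(D_i)=p_i$. Apply Theorem 2 with $n=1$ and $t_1=v_i'$, and then Lemma 2 with budgets $v_i'$.

Give two stocks the relatives $1\pm(1-e^{-\delta})\varepsilon_t$, and let any others copy the first. Once the steps are small enough, expert $i$ can hold a portfolio with wealth factor $1+\varepsilon_te_{i,t}$, and its budget $v_i$ is respected. Its log wealth is $X_{i,T}-Q_{i,T}/2+o(1)$.

Randomizing our portfolio does not help, because the logarithm is concave. Our final wealth then has mean 1 under every strategy. If a strategy guarantees net loss $\nu$, Fatou's lemma and (4) give

$$e^\nu\ge\mathrm E\max_ie^{X_i-v_i'/2}\ge\sum_i\mathrm E\big[e^{X_i-v_i'/2};D_i\big]=\sum_iF\Big(F^{-1}(p_i)+\sqrt{v_i'}\Big).$$

Let $v_i'\to v_i$ and take the supremum over $p$. ∎

## 7 Example: Signaling with Feedback

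The experts' wealths in section 6 can be read as likelihood ratios. This leads to an exact result that involves no limit.

To send message $i\in\{1,\dots,N\}$, a transmitter uses a signal $s_i(t)$ that is a predictable function of the channel output $Y$. The output obeys $dY=s_i\,dt+dW$ on $[0,1]$. The *peak energy constraint* is $\int_0^1s_i^2dt\le E_i$ almost surely. As usual, the law $\mathrm P_i$ of $Y$ is given relative to Wiener measure $\mathrm P_0$ by

$$\frac{d\mathrm P_i}{d\mathrm P_0}=\exp\Big(\int s_i\,dY-\frac12\int s_i^2dt\Big).$$

The receiver outputs some $a(Y)\in\mathcal A$, and it succeeds if $a_i(Y)=1$. Ordinary decoding is the case of unit vectors. Other choices of $\mathcal A$ describe list decoding, or reproduction within a prescribed distortion.

Shepp, Wolf, Wyner and Ziv [21] found the optimum for two messages, where feedback does not help. Pinsker [19] studied the error exponent. The converse below is the familiar hypothesis testing bound (compare [19, 20, 21]). To our knowledge, its attainment for more than two messages is new.

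**Theorem 4** *Under the peak energy constraint, a feedback code with success probabilities at least $c_1,\dots,c_N$ exists if and only if some $p\in\mathcal P$ satisfies*

$$c_i\le F\big(F^{-1}(p_i)+\sqrt{E_i}\big)\quad\text{for all } i.\tag{5}$$

*In particular, with ordinary decoding and $E_i=E$, the least average error probability and the least maximal error probability both equal $F(F^{-1}(1-1/N)-\sqrt E)$.*

**Proof:** Given a code, let $p\in\mathcal P$ be the mean of $a(Y)$ under $\mathrm P_0$. Extend each signal to the interval $[1,2]$ so that its energy is exactly $E_i$, and leave the receiver unchanged. Under $\mathrm P_0$, the martingale $\int s_i\,dY$ has total quadratic variation $E_i$. Its final value is therefore normal with variance $E_i$. Now (5) follows from (4).

Conversely, given $p$, let the receiver use a step function $a(Y_1)$ with mean $p$ under $\mathrm P_0$. If $p_i\in\{0,1\}$ or $E_i=0$, take $s_i=0$. Otherwise apply Theorem 2 under $\mathrm P_0$ to $D_i=\{a_i(Y_1)=1\}$, with $n=1$ and $t_1=E_i$, and transmit $s_i=u$. By (4), $\mathrm P_i(D_i)$ equals the right side of (5). The last assertion follows from concavity. ∎

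The optimal code is explicit. For equal messages, the receiver quantizes $Y_1$ into $N$ intervals $J_i$ of equal normal probability. With $z_i(t,y)=F^{-1}(\mathrm P\{y+B_{1-t}\in J_i\})$, the transmitter sends

$$s_i(t)=\Big(E-\int_0^ts_i^2\Big)^{1/2}\,\partial_yz_i(t,Y_t).$$

This code may spend its energy in bursts. With two quadrature components, phase modulation at constant power does equally well.

**Theorem 5** *Let the signals and the noise take values in $\mathbb R^2$, and require $|s_i(t)|^2\le E_i$ at every time. For ordinary decoding, condition (5) is still necessary and sufficient.*

**Proof:** Necessity is proved as before. For sufficiency, discard the messages with $p_i=0$. If one remains there is nothing to prove, and if two remain, constant antipodal signals suffice. So assume that $N\ge3$ and $p>0$.

By symmetry and strict concavity, the numbers $w_i=I(p_i)$ satisfy

$$w_j=I\Big(\sum_{i\ne j}p_i\Big)<\sum_{i\ne j}w_i\quad\text{for every } j.\tag{6}$$

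We claim that, on the set of positive vectors obeying these inequalities, there are locally Lipschitz unit vectors $u_i(w)\in\mathbb R^2$ with $\sum_iw_iu_i(w)=0$. For $N=3$ this follows from the law of cosines. For $N>3$, put $R=\sum_{i\ge3}w_i$, and let $\ell$ be the midpoint of the interval

$$\Big(\max\big\{|w_1-w_2|,\ 2\max_{i\ge3}w_i-R\big\},\ \min\{w_1+w_2,\ R\}\Big),$$

which is nonempty by (6). Both $(w_1,w_2,\ell)$ and $(\ell,w_3,\dots,w_N)$ satisfy the strict inequalities. Construct the two polygons by induction, and rotate one so that the sides of length $\ell$ cancel. This proves the claim.

Under $\mathrm P_0$, starting from $p$, solve

$$dp_i=\frac{I(p_i)}{\sqrt{1-t}}\,u_i\big(I(p_1),\dots,I(p_N)\big)\cdot dY$$

in the open simplex. The coefficients are locally Lipschitz and sum to zero, so there is a strong solution until the boundary is reached. Itô's formula gives

$$\sqrt{1-t}\,F^{-1}(p_i(t))=F^{-1}(p_i(0))+\int_0^tu_i\cdot dY .$$

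The right side stays finite, so the boundary is not reached before time 1. Each integral is then a standard Brownian motion. As $t\to1$, $p_i(t)$ tends almost surely to the indicator of

$$D_i=\Big\{\int_0^1u_i\cdot dY>-F^{-1}(p_i(0))\Big\}.$$

Since $\sum_ip_i(t)=1$, these events form a partition. Decode $i$ on $D_i$, transmit $s_i=\sqrt{E_i}\,u_i$, and apply (4). ∎

## 8 Example: Sequential Prediction

Consider the prediction of outcomes $\varepsilon_t=\pm1$, scored by the expected number of correct predictions. An expert that puts probability $(1+e_{i,t})/2$ on $+1$ earns $(1+\varepsilon_te_{i,t})/2$.

Suppose first that the experts are constrained only by $\sum_te_{i,t}^2\le v$. Our algorithm and our coin-tossing opponents both apply to this game. After rescaling, Theorem 1 shows that its value is

$$\big(\tfrac12+o(1)\big)\gamma(N)\sqrt v\qquad(v\to\infty).$$

The classical game has $T$ rounds and no budgets. Call its value $L_T(N)$. All of its plays obey the budgets $v=T$, but its opponent has less freedom, and equality can fail. For three and four experts the limits of $2L_T/\sqrt T$ are about 1.064 and 1.253 [1, 4], while $\gamma(3)\approx1.091$ and $\gamma(4)\approx1.271$. The gap is small for every $N$.

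**Theorem 6** *For each fixed $N\ge3$,*

$$\max\Big\{\sqrt{8/9}\,\gamma(N),\ \gamma(5N/6)\Big\}\le\liminf_{T\to\infty}\frac{2L_T(N)}{\sqrt T}\le\limsup_{T\to\infty}\frac{2L_T(N)}{\sqrt T}\le\gamma(N).$$

The upper bound is Chung's. For comparison, the independent random experts of [7] give the expected maximum of $N$ independent standard normals. By the usual extreme value expansion, this is $\gamma((c+o(1))N)$ with $c\approx0.655$.

For the lower bounds we use Chung's formula with a slightly narrower distribution. Given a continuous $\theta:\mathbb R\to[0,1/4]$, let $s=s(x)$ have the sign of $x$, and define

$$\frac{s^2}2=\int_0^x\frac{y\,dy}{1-\theta(y)},\qquad w(x)=\frac{\kappa f(s)}{1-\theta(x)} .$$

The constant $\kappa$ makes $w$ a probability density. Let $G$ be its cdf, and let $g(x)=\int_{-\infty}^xG$. Since $((1-\theta)w)'=-xw$, the density has mean 0, the function $g-x^+$ is bounded, and

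$$g-xG=(1-\theta)w.\tag{7}$$

**Lemma 4** *Suppose that whenever $\sum_iG(x_i)=1$ there are signs $\sigma_i$ with*

$$d^2\le S\sum_i\theta(x_i)w_i,\tag{8}$$

*where $w_i=w(x_i)$, $S=\sum_iw_i$ and $d=|\sum_i\sigma_iw_i|$. Then*

$$\liminf_{T\to\infty}2L_T(N)/\sqrt T\ge\min_k\{k+Ng(-k)\}.$$

**Proof:** For $r>0$ and $z\in\mathbb R^N$ put

$$\Lambda(r,z)=\min_k\Big\{k+\sqrt r\sum_ig\Big(\frac{z_i-k}{\sqrt r}\Big)\Big\}.$$

At the minimizer, the arguments $x_i=(z_i-k)/\sqrt r$ satisfy $\sum_iG(x_i)=1$, and $\partial\Lambda/\partial z_i=G(x_i)$. The implicit function theorem and (7) show that $\Lambda$ is $C^2$, with

$$\partial_r\Lambda=\frac{S-\sum_i\theta(x_i)w_i}{2\sqrt r},\qquad \sigma^{\top}\nabla_z^2\Lambda\,\sigma=\frac{S-d^2/S}{\sqrt r}.$$

By (8), some signs satisfy $\frac12\sigma^\top\nabla_z^2\Lambda\,\sigma\ge\partial_r\Lambda$.

Let the experts predict these signs, and let the outcome be a fair coin. Start from $(r,z)=(1,0)$. In each round, $z$ moves by $\pm\sigma/\sqrt T$ and $r$ falls by $1/T$. Stop when $r<\eta$ or when $z$ leaves $[-M,M]^N$. From then on, let every expert suggest the uniform distribution.

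Before stopping, the expected change of $\Lambda$ in a round is at least $-o(1/T)$, uniformly. So its expected value on stopping is at least $\Lambda(1,0)-o(1)$. Taking $k=\max_iz_i$ shows that $\Lambda\le\max_iz_i+K\sqrt r$. By Kolmogorov's inequality, $z$ leaves the cube with probability at most $N/M^2$. The expected net loss of every strategy is $\frac12\sqrt T\,\mathrm E\max_iz_i$. Let $T\to\infty$, and then $M\to\infty$ and $\eta\to0$. ∎

**Proof of Theorem 6:** First take $\theta=1/9$. Then $w$ is the normal density with variance $8/9$, and $w_i$ is proportional to $I(G(x_i))$. By (6), no weight exceeds $S/2$. Some subset therefore has weight between $S/3$ and $2S/3$: take a single weight of at least $S/3$ if there is one, and otherwise add weights until $S/3$ is reached. (This split is familiar from feedback coding [5].) Thus $d\le S/3$, which is (8), and Lemma 4 gives $\sqrt{8/9}\,\gamma(N)$.

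For the second bound take $\theta(x)=F(\min\{x,0\})^2$, and put $\lambda=2/\sqrt3$. The ratio $(s/x)^2$ is a weighted average of $1/(1-\theta)$ between 0 and $x$. So $s/x$ is nondecreasing, lies in $[1,\lambda]$, and equals $\lambda$ for $x>0$. Since $dG=\kappa f(s)(s/x)\,ds$, it follows that

$$G\le F(s),\qquad \kappa F(s)\le G\le\lambda\kappa F(s),\qquad 1-G=\lambda\kappa F(-s)\ \text{ for }x\ge0.\tag{9}$$

To verify (8), order the points so that $x_1\ge x_2\ge\cdots$. Place the weights one at a time on the lighter of two sides. Let $j$ be the last index whose weight is at least the imbalance $d_{j-1}$ that it meets, where $d_0=0$. The side containing $j$ finishes at least as heavy as the other, and

$$d=w_j-d_{j-1}-\sum_{l>j}w_l.\tag{10}$$

*Case 1: $x_1\le0$.* On the negative axis $w$ is increasing. There, (9) gives $G\le F(x)=\sqrt\theta$, and also $G\le\frac12e^{-s^2/2}\le w/w(0)$. Hence

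$$\sum_i\sqrt{\theta(x_i)}\,w_i\ge w_j\sum_{i\le j}G(x_i)=w_j-w_j\sum_{l>j}G(x_l)\ge w_j-\sum_{l>j}w_l\ge d .$$

The Cauchy–Schwarz inequality now gives (8).

*Case 2: $x_1>0$.* It suffices to show that $d^2\le Sw_1/4$. Put $\alpha=F(-s_1)\le1/2$ and $\beta=\sum_{i\ge2}F(s_i)$. Then $w_1=\frac43\kappa I(\alpha)$, and (9) gives $\alpha\le\beta\le\lambda\alpha$. By the concavity of $I$,

$$w_2\le\lambda w_1,\qquad \sum_{i\ge2}w_i\ge\kappa I(\beta)\ge\kappa\,\frac{1-\beta}{1-\alpha}\,I(\alpha)\ge\kappa(2-\lambda)I(\alpha)\ge\frac{w_1}2 .$$

If $j\le2$, then (10) gives $d\le w_1/2$, which is enough.

Suppose that $j\ge3$. Then $F(s_j)\le\beta/2\le\alpha/\sqrt3$. Hence $f(s_j)\le f(s_1)$ and $s_j<-0.555$. It follows that $x_j\le s_j/\lambda<-0.48$, and so $\theta(x_j)<1/10$. Therefore

$$d\le w_j\le\frac{3/4}{9/10}\,w_1=\frac56w_1 .$$

Either the lighter side contains item 1, or the heavier side contains both items 1 and $j$. In both cases the lighter side weighs at least $w_1$, so $S\ge2w_1+d$. For $0\le d\le\frac56w_1$ we have $d^2\le w_1(2w_1+d)/4$. This proves (8).

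It remains to estimate $g$. Using $f(s)\le f(x)$ on the negative axis, we get

$$\frac1\kappa\le\int_{-\infty}^0\frac{f}{1-F^2}\,dx+\frac\lambda2=\frac{\ln3}2+\frac1{\sqrt3}<1.127 .$$

For $x\le0$ we also have

$$\frac{s^2-x^2}2\le\frac43\int_0^\infty yF(-y)^2dy=\frac43\Big(\frac18-\frac1{4\pi}\Big)<0.061 .$$

Since $1.127\,e^{0.061}<6/5$, we conclude that $w\ge\frac56f$ on the negative axis. Hence $g(-k)\ge\frac56\mathrm E(B_1-k)^+$ for $k\ge0$.

The minimizer in Lemma 4 has $G(-k)=1/N\le1/3<\kappa/2\le G(0)$, so it is positive. The bound of that lemma is therefore at least

$$\min_k\Big\{k+\tfrac{5N}6\,\mathrm E(B_1-k)^+\Big\}=\gamma(5N/6).\qquad∎$$
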